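# Sharp Limits for Low-Rank Covariance Estimation in Autoregressive Processes with Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constants, how many time samples are needed to estimate the rank-$r$ covariance matrix of a stationary Gaussian vector autoregressive (VAR) process in $\mathbf R^n$, and its range, from independent noiseless random projections of dimension $m$. We assume $m\ge2$, $n\ge2r$, a fixed stability margin, and nonzero eigenvalues of order one. The answer changes abruptly at $r=m$. As the Frobenius error $\epsilon$ tends to zero, the cost of finding the range stays bounded for $r<m$. It grows as $1/\epsilon$ for $r=m$, as $1/(\epsilon^2\log(1/\epsilon))$ for $r=m+1$, and as $1/\epsilon^2$ for larger $r$. Our lower and upper bounds match in $n,m,r$ and $\epsilon$ for every $\epsilon\le\sqrt r/40$. They are at most linear in $n$, whereas the rate reported as optimal by Rao, Javidi, Eldar and Goldsmith is cubic.**

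***Index Terms*—covariance estimation, autoregressive processes, compressive measurements, minimax theory, Wishart matrices.**

## I. Introduction

The state of a VAR process evolves as
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w).\tag{1}$$
When a few factors drive many sensors, the stationary covariance $\Sigma=\mathbb E[x_tx_t^\intercal]$ has rank $r$ much smaller than the dimension $n$. Rao, Javidi, Eldar and Goldsmith [1] studied how to estimate $\Sigma$ when only an $m$-dimensional random projection of each state is available. They report that about $n^3r/(m^2\epsilon^2)$ samples are necessary and sufficient for Frobenius error $\epsilon$, under both subsampling and compressive measurements.

We find exactly how far this rate can be improved. The key object is the $m\times r$ random matrix that carries the factors to the measurements. Its small singular values mark directions in which the measurements should be nearly zero, so an error in the presumed range of $\Sigma$ is easy to see there. The supply of such directions changes sharply as the matrix passes through the square shape.

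### A. Contribution

Suppose that $m\ge2$, $n\ge2r$, $\epsilon\le\sqrt r/40$, $\|A\|_2\le\sigma<1$, and the nonzero eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, where $\sigma$ and $\kappa\ge2$ are fixed. We show that estimating the projector onto the range of $\Sigma$ from compressive measurements takes $\Theta(\mathsf N(\epsilon))$ samples, with $\mathsf N$ given in Table I. Estimating $\Sigma$ takes $\Theta(\mathsf N(\epsilon)+r^2/\epsilon^2)$ samples.

| Regime | $\mathsf N(\epsilon)$ |
|---|---|
| $r<m$ | $n\min\left\{\dfrac{\sqrt r}{\epsilon},\dfrac r{m-r}\right\}$ |
| $r=m$ | $\dfrac{n\sqrt r}{\epsilon}$ |
| $r=m+1$ | $\dfrac{n\sqrt r}{\epsilon}+\dfrac{n}{\epsilon^2\log(e+1/(r\epsilon^2))}$ |
| $r\ge m+2$ | $\dfrac{n\sqrt r}{\epsilon}+\dfrac{nr^2(r-m)}{m^2\epsilon^2}$ |

TABLE I: Sample complexity of estimating the range of $\Sigma$.

In the $\epsilon^{-2}$ term, the dimension is thus multiplied by the excess $r-m$. For $r\le m+1$ and small enough $\epsilon$, estimating $\Sigma$ costs only a constant factor more than it does with complete observations.

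Theorem 1 of [1] does not fix a scale for its low-rank class, but the matrices in its proof outline have nonzero eigenvalues of order one. At that scale, our upper bound shows that its stated error bound $(n/m)\sqrt{nr/T}$ cannot hold when $n\gg r$. The construction in [1] gives the separation $(n/m)r/\sqrt T$, which is the correct rate for subsampling (Section IV).

### B. Related Work

The closest work is that of Azizyan, Krishnamurthy and Singh [2], [3], who analyze back-projection of independently compressed samples. They prove its near-optimality for unstructured covariances. They also give a better upper bound for low rank, whose leading term corresponds to a sample size linear in $n$ and proportional to $\epsilon^{-2}$. We claim no polynomial gain over that bound when $r\ge2m$. The main new results here are the lower bounds and the behavior near $r=m$. Our initial and final estimates are back-projections in the style of [2], [3].

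Spiked covariances observed through rank-one projections are treated in [4], and low-rank covariances with missing entries in [5]. Later work on partially observed VAR processes [6], [7] concerns the transition matrix.

Column-wise sensing of low-rank matrices [8], [9] aims to recover the states themselves, which is impossible when $m<r$. Our exact recovery argument for $r<m$ is a dimension count of the kind used in matrix completion [10].

Errors of order $1/T$ and $(T\log T)^{-1/2}$ are classical in nonregular models [11]. Our lower bounds use a standard information inequality [12]. For $r<m$ we also borrow the determinant weight of the Kac–Rice formula [13] and the inverse-distance moments used in projection theorems [14].

Section II describes the model. Section III proves the lower bounds, and Section IV constructs estimators that attain them.

**Notation.** The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The Euclidean norm of a vector is $\|\cdot\|$. We write $\mathsf I$ for mutual information, $h$ for differential entropy, and $d=n-r$. Positive constants $c,C$ may change from line to line. They are absolute in Section III and depend only on $\kappa,\sigma$ in Section IV. We use Gaussian concentration, net arguments and the Davis–Kahan theorem in their textbook forms [15].

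## II. Problem Description

Fix $\kappa\ge2$ and $\sigma\in[0,1)$. We consider all stationary processes (1) with $\|A\|_2\le\sigma$ whose covariance $\Sigma$ has rank $r$ and nonzero eigenvalues in $[1/\kappa,1]$. The numbers $r,\kappa,\sigma$ are known, while $A$ and $Q_w$ are not. Let $P$ be the orthogonal projector onto the range of $\Sigma$. Throughout,
$$2\le m\le n,\qquad n\ge2r,\qquad 0<\epsilon\le\sqrt r/40.\tag{2}$$

We observe $\Psi_t$ and $\Psi_tx_t$ for $1\le t\le T$. The $\Psi_t$ are independent, uniformly random rank-$m$ orthogonal projections, independent of the process. Equivalently, we observe
$$M_t\quad\text{and}\quad y_t=M_tx_t,$$
where the $M_t\in\mathbf R^{m\times n}$ have iid standard normal entries. Indeed, we can draw $M_t$ from its conditional law given its row space.

Let $T_P(\epsilon)$ be the least $T$ for which some estimator satisfies $\|\hat P-P\|_F\le\epsilon$ with probability at least $0.9$ for every process in the class. Define $T_\Sigma(\epsilon)$ in the same way. Estimators may be arbitrary matrices.

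## III. Fundamental Bounds

**Theorem 1.** *Under (2),*
$$T_P(\epsilon)\ge c\,\mathsf N(\epsilon),\qquad T_\Sigma(\epsilon)\ge c\left(\mathsf N(\epsilon)+r^2/\epsilon^2\right).$$
*Both bounds hold even if it is known that $A=0$.*

The case $r<m$ needs a separate argument. There, different ranges give mutually singular observation laws, so pairwise Kullback–Leibler (KL) divergences are infinite.

### A. Two Lemmas

The first lemma is the source of the different regimes. Let $G$ be an $m\times r$ standard Gaussian matrix, where $1\le m\le r$, and put $\nu=r-m$. For $\lambda>0$, define
$$W=(GG^\intercal+\lambda I)^{-1},\quad \tau(\lambda)=\mathbb E\operatorname{tr}W,\quad \gamma(\lambda)=\frac1r\mathbb E\left[\operatorname{tr}W\operatorname{tr}(G^\intercal WG)+\|WG\|_F^2\right],$$
$$\ell(\lambda)=\sqrt{m\lambda}+\begin{cases}\nu,&\nu\ne1,\\ 1/\log(e+1/(m\lambda)),&\nu=1.\end{cases}$$

**Lemma 1.** *(a) We have $\tau(\lambda)\le C\sqrt{m/\lambda}$. If $\nu=1$, then also $\tau(\lambda)\le Cm\log(e+1/(m\lambda))$.*

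*(b) If $\lambda\le2r$, then $\lambda\le4\ell(\lambda)$ and $\gamma(\lambda)\ge cm^2/(r\ell(\lambda))$.*

*Proof.* Gaussian integration by parts in $\sum_{ij}G_{ij}(WG)_{ij}$ gives
$$\mathbb E\operatorname{tr}(G^\intercal WG)=r\tau-r\gamma.\tag{3}$$
Substitute $\operatorname{tr}(G^\intercal WG)=m-\lambda\operatorname{tr}W$ and $\|WG\|_F^2=\operatorname{tr}W-\lambda\operatorname{tr}W^2$ to get
$$m=(\nu-1+\lambda)\tau+\lambda\mathbb E(\operatorname{tr}W)^2+\lambda\mathbb E\operatorname{tr}W^2.$$
Hence $\tau\le\sqrt{m/\lambda}$ for $\nu\ge1$, and $\tau\le\sqrt{m/\lambda}+1/\lambda$ for $\nu=0$.

Let $W_-$ be the analogue of $W$ after deleting the first row of $G$. The Schur complement formula and rotation invariance give
$$1/W_{11}\overset d=\chi^2_{\nu+1}+\xi,\qquad \xi=\lambda\left(1+\chi^2_{m-1}(W_-)_{11}\right).\tag{4}$$
Here the chi-squared variables and $W_-$ are independent, and $\xi=\lambda$ if $m=1$. The bound just proved applies to $W_-$, so $\mathbb E\xi\le\lambda+\sqrt{m\lambda}$. By Jensen's inequality,
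$$\tau\ge\frac{m}{\nu+1+\lambda+\sqrt{m\lambda}}.\tag{5}$$
If $\lambda\le2r$, then $\lambda\le4\nu$ when $\nu>m$, and $\lambda\le2\sqrt{m\lambda}$ otherwise. Thus $\lambda\le4\ell$. We have now proved (a), and $\tau\ge cm/\ell$ for $\lambda\le2r$, except when $\nu\le1$ and $m\lambda\le1$.

In this remaining case we claim that
$$\mathbb P(\xi\le Cm\lambda)\ge\tfrac12,\qquad \mathbb E[1/\xi]\le C/(m\lambda).\tag{6}$$
For $m=1$ this is immediate. Otherwise, apply (4) to $D=1/(W_-)_{11}$. It shows that $D$ stochastically dominates $\chi_2^2$ and has mean at most $5$. The first claim follows, and the second follows from $\lambda/\xi\le(1+D)/(1+\chi^2_{m-1})$.

The function $\mathbb E(t+\chi^2_{\nu+1})^{-1}$ is at most $Ct^{-1/2}$ for $\nu=0$ and at most $C\log(e+1/t)$ for $\nu=1$. The reverse inequalities hold, with other constants, for bounded $t$. Both upper bounds are concave in $1/t$. So (4) and (6) prove (a) and $\tau\ge cm/\ell$ in this case too.

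It remains to show $\gamma\ge c(m/r)\tau$. If $\tau\ge2m/r$, then (3) gives $\gamma\ge\tau/2$. Otherwise, use the event that $\|G\|_2^2\le Cr$ and $\|G\|_F^2\ge cmr$, which has probability at least $1/2$. On it, $\operatorname{tr}W\ge cm/r$ and $\operatorname{tr}(G^\intercal WG)\ge cm$. Hence $\gamma\ge cm^2/r^2$, which suffices. ∎

**Lemma 2.** *Let $O$ be uniform among $d\times r$ matrices with orthonormal columns, where $d\ge r$. If $\mathbb P(\|X-O\|_F\le\sqrt r/2)\ge0.9$, then $\mathsf I(O;X)\ge dr/24$.*

*Proof.* A standard Gaussian $d\times r$ matrix has polar decomposition $OR$, with $R$ independent of $O$ and $\mathbb ER=\beta I$. Since $\mathbb E\operatorname{tr}R^2=dr$ and $\mathbb E\operatorname{tr}R^4=dr(d+r+1)$, Hölder's inequality gives $\beta^2\ge d/3$. By Jensen's inequality, $\mathbb Ee^{\langle O,B\rangle}\le e^{3\|B\|_F^2/(2d)}$ for every fixed $B$.

Rescale $X$ to have Frobenius norm $\sqrt r$. With probability at least $0.9$ its angle to $O$ is at most $30^\circ$, so $\mathbb E\langle O,X\rangle\ge r/2$. The Donsker–Varadhan inequality gives $tr/2\le\mathsf I(O;X)+3t^2r/(2d)$ for all $t>0$. Take $t=d/6$. ∎

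### B. Proof of Theorem 1

Put $\theta=4\epsilon/\sqrt r\le1/10$ and $\lambda=r\theta^2=16\epsilon^2$. With $O$ as in Lemma 2, let
$$\Delta=\theta O+Z,\qquad U=\begin{bmatrix}I\\ \Delta\end{bmatrix}(I+\Delta^\intercal\Delta)^{-1/2},\qquad x_t=Ua_t.$$
The $a_t\sim\mathcal N(0,I_r)$ are iid. The independent matrix $Z$, chosen below, satisfies $\|Z\|_2\le\theta/10$. Thus $A=0$ and $\Sigma=P=UU^\intercal$.

The lower left block of $P$ is $\Delta(I+\Delta^\intercal\Delta)^{-1}$, which is within $0.12\theta\sqrt r$ of $\theta O$ in Frobenius norm. An $\epsilon$-accurate estimate of $P$ therefore locates $O$ within $\sqrt r/2$. By Lemma 2, a successful estimator of $P$ or $\Sigma$ requires
$$\mathsf I:=\mathsf I(O;\text{data})\ge dr/24.\tag{7}$$
Write a measurement matrix as $[G,H]$, where $G$ has $r$ columns.

*1) The case $r\ge m$.* Take $Z=0$. Given the measurement matrix, $y_t$ has covariance $(GG^\intercal+\frac\lambda dHH^\intercal)/(1+\theta^2)$. Given $O$ as well, it is Gaussian with covariance $(M_tU)(M_tU)^\intercal$, and $M_tU$ has the law of $G$. The Gaussian maximum-entropy bound and Jensen's inequality in $H$ give
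$$\mathsf I\le\frac T2\,\mathbb E\log\det\frac{I+\lambda(GG^\intercal)^{-1}}{1+\theta^2}\le\frac T2\int_0^\lambda\tau(s)\,ds.\tag{8}$$
By Lemma 1(a), $\mathsf I\le CT\sqrt{r\lambda}$. When $\nu=1$, also $\mathsf I\le CTm\lambda\log(e+1/(m\lambda))$.

When $\nu\ge2$, use $\log\det B\le\operatorname{tr}(B-I)$ and $\mathbb E\operatorname{tr}(GG^\intercal)^{-1}=m/(\nu-1)$ in the middle expression of (8):
$$\mathsf I\le\frac{T\lambda m}2\left(\frac1{\nu-1}-\frac1r\right)=\frac{T\lambda m(m+1)}{2r(\nu-1)}.$$
Together with (7), these bounds give $T\ge c\,\mathsf N(\epsilon)$.

*2) The case $r<m$.* Put $\mu=m-r$.

First, $T\ge3r/4$ is necessary even with complete observations. To see this, take $Z=0$ and reverse the sign of $O$ on the orthogonal complement of $a_1,\dots,a_T$. This preserves the joint law and the states. If $T<3r/4$, it moves $O$ by more than $\sqrt r$, so the success probability is at most $1/2$. We may also assume $T\mu\le dr/8$, since otherwise the bound already holds.

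Now let $Z$ have iid $\mathcal N(0,\theta^2/(1600d))$ entries, conditioned on $\|Z\|_2\le\theta/10$. By Markov's inequality this event has probability at least $1/2$. We will prove
$$\mathsf I\le CT\left(\mu+\sqrt{r\lambda}\right),\tag{9}$$
which with (7) gives $T\ge c\,\mathsf N(\epsilon)$.

Add independent $\mathcal N(0,sI)$ noise to each $y_t$, with $0<s\le\lambda/2$, and call the resulting sequence $Y$. Mutual information is lower semicontinuous, so it suffices to bound $h(Y|M)-h(Y|M,O)$ uniformly in $s$, where $M=(M_t)$. Define
$$D_t=\det(U^\intercal M_t^\intercal M_tU)^{1/2}.$$
This is distributed as a product of independent $\chi_{\mu+1},\dots,\chi_m$ variables, so $\mathbb ED_t=2^{r/2}\Gamma(\frac{m+1}2)/\Gamma(\frac{\mu+1}2)$.

*Upper bound on $h(Y|M)$.* By invariance, $\mathbb EP=\operatorname{diag}(\alpha I_r,\beta I_d)$ with $\alpha\le1$ and $d\beta\le1.21\lambda$. As before, $h(Y|M)\le\frac T2\mathbb E\log\det(2\pi e(GG^\intercal+2\lambda I))$. Applying Lemma 1(a) to $G^\intercal$ yields
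$$\frac{h(Y|M)}T\le\frac m2\log(2\pi e)+\frac\mu2\log(2\lambda)+\mathbb E\log D_1+C\sqrt{r\lambda}.\tag{10}$$

*Lower bound on $h(Y|M,O)$.* Let $Z'$ be an independent copy of $Z$, and build $\Delta',U',P'$ from $O$ and $Z'$. Then $\|P-P'\|_2\le\|Z-Z'\|_2\le\theta$. If $\varphi_s$ is the $\mathcal N(0,sI)$ density, then
$$p(Y|M,O)=\mathbb E_{Z'}\prod_t\mathbb E_{a'}\varphi_s(Y_t-M_tU'a'),\qquad a'\sim\mathcal N(0,I_r).$$
Multiply by $\prod_tD_t$ and apply Jensen's inequality conditionally on $O,Z,(a_t)$. This gives
$$-h(Y|M,O)\le-T\,\mathbb E\log D_1+\mathbb E\log\mathbb E_{Z'}\prod_tJ_t,\tag{11}$$
where $J_t=\mathbb E_{a',M_t}[D_t\,\varphi_{2s}(M_tv)]$ and $v=x_t-U'a'$.

Weighting by $\varphi_{2s}(M_tv)$ changes the row covariance of $M_t$ to $I-vv^\intercal/(\|v\|^2+2s)$. Therefore
$$\mathbb E_{M_t}[D_t\,\varphi_{2s}(M_tv)]=\frac{\mathbb ED_1}{(2\pi)^{m/2}}\,\frac{(\|(I-P)v\|^2+2s)^{1/2}}{(\|v\|^2+2s)^{(m+1)/2}}.\tag{12}$$
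Set $b=U'^\intercal x_t$, $\delta_t=\|(I-P')x_t\|$, $u^2=\delta_t^2+2s$ and $\rho=\|a'-b\|$. Then $\|v\|^2+2s=u^2+\rho^2$, and the numerator of the last fraction in (12) is at most $u+\theta\rho$. That fraction is thus at most
$$u(u^2+\rho^2)^{-(m+1)/2}+\theta(u^2+\rho^2)^{-m/2}.\tag{13}$$

The average of the density of $a'$ over the sphere of radius $\rho$ about $b$ is
$$\varphi_1(b)\sum_{j\ge0}e^{-\rho^2/2}\frac{(\rho^2/2)^j}{j!}\prod_{i=0}^{j-1}\frac{\|b\|^2}{r+2i}\le\varphi_1(b)\Lambda_t,\qquad \Lambda_t=\max_{j\ge0}\prod_{i=0}^{j-1}\frac{\|a_t\|^2}{r+2i}.$$
With $z=(\|a_t\|^2-r)_+$ we have $\log\Lambda_t\le z(z/2+1)/r$, so $\mathbb E\log\Lambda_t\le3$. Also $\|b\|^2\ge(1-\theta^2)\|a_t\|^2$. Integrate (13) using
$$\int_{\mathbf R^r}(u^2+\|w\|^2)^{-q/2}dw=\pi^{r/2}\,\frac{\Gamma((q-r)/2)}{\Gamma(q/2)}\,u^{r-q}.$$
For the first term of (13), the gamma factors cancel those in $\mathbb ED_1$. For the second they leave at most $C\theta\sqrt{m/\mu}\le C\sqrt\lambda$. Hence
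$$J_t\le(2\pi)^{-m/2}e^{-(1-\theta^2)\|a_t\|^2/2}\,\Lambda_t\,(1+C\sqrt\lambda)\,\delta_t^{-\mu}.\tag{14}$$

It remains to average $\prod_t\delta_t^{-\mu}$ over $Z'$. With $\tilde a_t=(I+\Delta^\intercal\Delta)^{-1/2}a_t$, we have $\delta_t\ge\|(Z-Z')\tilde a_t\|/\sqrt2$. Removing the conditioning on $Z'$ costs a factor of at most $2$.

Split the times into $g=\lceil T/\lceil r/2\rceil\rceil\le4T/r$ groups of size at most $\lceil r/2\rceil$. Apply Hölder's inequality across the groups. The exponent within each group becomes $q=\mu g\le d/2$.

Let $l_t$ be the distance from $\tilde a_t$ to the span of its predecessors in its group. Given the images of those predecessors, $Z'\tilde a_t$ is Gaussian with covariance $\theta^2l_t^2I/(1600d)$. A shift can only decrease the negative moments of the norm of a centered Gaussian vector, and $\mathbb E\chi_d^{-q}\le(C/d)^{q/2}$. It follows that
$$\mathbb E_{Z'}\prod_t\delta_t^{-\mu}\le2\prod_t\left(\frac C{\theta l_t}\right)^\mu.\tag{15}$$
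Each $\sqrt2\,l_t$ dominates a chi variable with at least $r/2$ degrees of freedom, so $\mathbb E\log l_t\ge\frac12\log r-C$. Combining (11), (14) and (15),
$$-\frac{h(Y|M,O)}T\le-\mathbb E\log D_1-\frac m2\log(2\pi e)-\frac\mu2\log\lambda+C(\mu+\sqrt\lambda+\lambda).$$
Adding (10) and using $\lambda\le r$ proves (9).

*3) The term $r^2/\epsilon^2$.* This bound is standard and holds with complete observations. For $r=1$, compare the variances $3/4$ and $3/4+3\epsilon$. For $r\ge2$, put $k=\lfloor r/2\rfloor$ and $\vartheta=3\epsilon/\sqrt k$. Let $O$ be a uniform $k\times k$ orthogonal matrix, and place
$$\frac34\begin{bmatrix}I&\vartheta O^\intercal\\ \vartheta O&I\end{bmatrix}\tag{16}$$
on the first $2k$ coordinates. Add one coordinate of variance $3/4$ if $r$ is odd. The KL divergence per sample from the law with $\vartheta=0$ is at most $k\vartheta^2=9\epsilon^2$. Lemma 2 then gives $9T\epsilon^2\ge k^2/24$. ∎

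## IV. Achievable Bounds

Suppose $m\le r$, and let $[V,V_\perp]$ be an orthogonal matrix whose first $r$ columns approximately span the range of $\Sigma$. For a fresh block of $N$ samples, put $G_t=M_tV$, $H_t=M_tV_\perp$ and $W_t=(G_tG_t^\intercal+\lambda I)^{-1}$. We estimate the misalignment $V_\perp^\intercal\Sigma V$ by
$$F=\frac1{N\gamma(\lambda)}\sum_tH_t^\intercal W_t\,y_ty_t^\intercal\,W_tG_t.\tag{17}$$
This is a regularized form of the Gaussian score. It is unbiased for every $\lambda$. As $V$ improves, we can lower $\lambda$ and put more weight on the nearly silent directions.

**Theorem 2.** *Under (2), there is a constant $C=C(\kappa,\sigma)$ such that*
$$T_P(\epsilon)\le C\,\mathsf N(\epsilon),\qquad T_\Sigma(\epsilon)\le C\left(\mathsf N(\epsilon)+r^2/\epsilon^2\right).$$
*If $r<m$ and $T>r(n-r)/(m-r)$, the data determine $P$ exactly with probability one.*

For $r\ge m$, the estimator uses only matrix products, inverses, eigendecompositions and the scalar $\gamma$. We make no computational claim for exact recovery.

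### A. Proof of Theorem 2

*1) Temporal dependence.* Let $S$ be the sample covariance of $N$ consecutive states. The lag-$j$ covariance has norm at most $\sigma^j$, and $S-\Sigma=P(S-\Sigma)P$. So Isserlis' formula gives, for fixed matrices $L,R$,
$$\mathbb E\|L(S-\Sigma)R\|_F^2\le\frac CN\|LP\|_F^2\|PR\|_F^2.\tag{18}$$

The canonical correlations of $x_0$ and $x_g$ are at most $\sqrt\kappa\sigma^g$. Hence $\mathsf I(x_0;x_g)\le r\kappa\sigma^{2g}$ once $\kappa\sigma^{2g}\le1/2$. We use successive blocks of data and leave $C(r+k)$ unused steps in the $k$th gap. By the Markov property and Pinsker's inequality, the blocks may be treated as independent at a total cost of $0.01$ in probability.

Steps 2–4 assume $m\le r$.

*2) Error of (17).* Let $N_*(\lambda)=nr^2\ell(\lambda)/(m^2\lambda)$. By Lemma 1(b), $N_*(\lambda)\ge nr^2/(4m^2)$ for $\lambda\le2r$. We claim that if $\|VV^\intercal-P\|_F^2\le\lambda\le2r$, then
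$$\mathbb E\|F-V_\perp^\intercal\Sigma V\|_F^2\le C\lambda N_*(\lambda)/N.\tag{19}$$

Fix a state $x$, and write $a=V^\intercal x$, $b=V_\perp^\intercal x$, $y=Ga+Hb$ and $\Xi=H^\intercal Wyy^\intercal WG$. Terms odd in $H$ have mean zero, and the others give
$$\mathbb E_H\Xi=ba^\intercal\left[(\operatorname{tr}W)G^\intercal WG+G^\intercal W^2G\right].$$
By rotation invariance of $G$, $\mathbb E\Xi=\gamma\,ba^\intercal$.

Write $Hb=\|b\|g$ with $g$ standard normal. Averaging over the rest of $H$ bounds $\|\Xi\|_F^2$ by $(\|g\|^2+d)\|Wy\|^2\|G^\intercal Wy\|^2$. By rotation invariance we may take the direction of $a$ to be uniform. Put $\psi=\|a\|^2/r+\|b\|^2/\lambda$. Conditionally on $G$, every matrix $L$ satisfies
$$(\mathbb E\|Ly\|^6)^{1/3}\le C\left(\frac{\|a\|^2}r\|LG\|_F^2+\|b\|^2\|L\|_F^2\right)\le C\psi\operatorname{tr}(LW^{-1}L^\intercal).$$
Use this with $L=W$ and $L=G^\intercal W$. Since $m\le d$, Hölder's inequality yields
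$$\mathbb E\|\Xi\|_F^2\le Cd\psi^2\,\mathbb E[\operatorname{tr}W\operatorname{tr}(G^\intercal WG)]\le Cdr\gamma\psi^2.$$

For a random state, $\mathbb E\psi^2\le C$, because $\operatorname{tr}(V_\perp^\intercal\Sigma V_\perp)\le\lambda$. Given the states, the summands of (17) are independent. So
$$\mathbb E\|F-V_\perp^\intercal SV\|_F^2\le Cdr/(\gamma N).$$
Replacing $S$ by $\Sigma$ adds at most $C\lambda r/N$ by (18). Lemma 1(b) now proves (19).

*3) Initial estimate.* Let $\eta=1/(10\kappa)$. On a block of $N=Cnr^2/m^2$ samples, form $z_t=M_t^\intercal y_t/\|y_t\|$. Let $P_0$ project onto the top $r$ eigenvectors of $\hat K=N^{-1}\sum_tz_tz_t^\intercal$. We show that $\|P_0-P\|_2\le\eta$ with probability at least $0.98$.

Put $u_t=x_t/\|x_t\|$ and $S_u=N^{-1}\sum_tu_tu_t^\intercal$. For a unit vector $v$ in the range of $P$, the sum $\sum_t|v^\intercal x_t|$ has mean between $cN$ and $N$. It is a $C\sqrt N$-Lipschitz function of standard Gaussians, and a seminorm in $v$. Concentration and a net show that it is at least $cN$ for all such $v$. Also $\sum_t\|x_t\|^2\le CNr$ by Markov's inequality. With probability at least $0.99$ both bounds hold, and Cauchy–Schwarz gives
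$$v^\intercal S_uv\ge\frac{(\sum_t|v^\intercal x_t|)^2}{N\sum_t\|x_t\|^2}\ge\frac cr.$$

Given the states, the $z_t$ are independent with the law of $\chi_mu_t+(I-u_tu_t^\intercal)g$, for an independent standard normal $g$. Thus $\hat K$ has conditional mean $K=I+(m-1)S_u$. If $v^\intercal Kv=1$, the centered variables $v^\intercal z_t-\mathbb Ev^\intercal z_t$ have bounded sub-Gaussian norm, and the squared means average at most $2$. Bernstein's inequality and a net give, with probability at least $0.99$,
$$\|K^{-1/2}\hat KK^{-1/2}-I\|_2\le C\sqrt{n/N}.$$
Since $K\succeq I$, it follows that $\|\hat K^{-1}-K^{-1}\|_2\le C\sqrt{n/N}$. The matrix $K^{-1}$ is the identity on the kernel of $P$ and is at most $1-cm/r$ on its range. The Davis–Kahan theorem proves the claim.

*4) Refinement.* Let $\lambda_k=2r(1-\frac1{4\kappa})^{2k}$. While $\lambda_k>\epsilon^2$, write $P_k=VV^\intercal$ and compute (17) with $\lambda=\lambda_k$ on a new block of length
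$$N_k=\left\lceil C_1(\epsilon^2/\lambda_k)^{1/4}N_*(\epsilon^2)\right\rceil.$$
Form $X=P_k+V_\perp FV^\intercal+VF^\intercal V_\perp^\intercal$. Let $\tilde X$ be its Frobenius projection onto the convex set of symmetric matrices within operator distance $\eta$ of $P_0$. Let $P_{k+1}$ project onto the top $r$ eigenvectors of $\tilde X$.

The convex set contains $P$. So $E=\tilde X-P$ satisfies $\|E\|_F\le\|X-P\|_F$ and $\|E\|_2\le2\eta$. The identities
$$(I-P)\tilde XP_{k+1}=(I-P)EP_{k+1},\qquad P(I-\tilde X)(I-P_{k+1})=-PE(I-P_{k+1})$$
then give $\|P_{k+1}-P\|_F\le\|E\|_F/(1-2\eta)$ and $\|P_{k+1}-P\|_2\le3\eta$.

Let $e_k=\|P_k-P\|_F$. In the basis $[V,V_\perp]$, each diagonal block of $X-P$ has Frobenius norm at most $3\eta e_k/\sqrt2$. Moreover, $\|V_\perp^\intercal(\Sigma-P)V\|_F\le(1-1/\kappa)e_k/\sqrt2$. By the choice of $\eta$,
$$e_{k+1}\le\left(1-\frac1{2\kappa}\right)e_k+2\|F-V_\perp^\intercal\Sigma V\|_F.$$
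We have $e_0^2\le\lambda_0$. The bound $e_k^2\le\lambda_k$ passes to the next step unless $\|F-V_\perp^\intercal\Sigma V\|_F>\sqrt{\lambda_k}/(8\kappa)$.

The definition of $\ell$ gives $N_*(\lambda_k)\le2(\epsilon^2/\lambda_k)^{1/2}N_*(\epsilon^2)$. By (19) and Markov's inequality, step $k$ fails with probability at most $(C/C_1)(\epsilon^2/\lambda_k)^{1/4}$. These probabilities form a geometric series, whose sum is below $0.02$ for large $C_1$.

The total length of all blocks and gaps is at most $C(N_*(\epsilon^2)+n\sqrt r/\epsilon)\le C\,\mathsf N(\epsilon)$. For $r>2m$, the last inequality uses $\sqrt m\,\epsilon\le2\nu$. This proves the bound on $T_P$ for $r\ge m$.

*5) The case $r<m$.* If $r\ge2$, keeping only $r$ rows of each $M_t$ gives $T_P(\epsilon)\le Cn\sqrt r/\epsilon$. If $r=1$, the minimum in Table I is attained by its second term. So it remains to prove exact recovery.

Any $r$ of the states are almost surely linearly independent. To see this, note that the vectors $(\zeta I-A)^{-1}w$, with $\zeta>1$ and $w$ in the range of $Q_w$, span the range of $\Sigma$. Choose a basis $v_1,\dots,v_r$ of this form with distinct $\zeta_j$. The trajectory $x_t=\sum_j\zeta_j^tv_j$, $1\le t\le T$, lies in the support of the process. Any $r$ of its states are independent, because generalized Vandermonde matrices with distinct positive nodes are invertible. Each relevant determinant is therefore a nonzero polynomial on the Gaussian support.

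Condition on the states. Suppose another $r$-dimensional subspace contains vectors $x_t'$ with $M_tx_t'=y_t$ for all $t$. The set $\mathcal J=\{t:x_t'=x_t\}$ then has size $j<r$. For fixed $\mathcal J$, the subspace and the remaining $x_t'$ range over a manifold of dimension $(r-j)(n-r)+r(T-j)$. Each point of it imposes $m(T-j)$ independent linear conditions on $(M_t)$. Now
$$(T-j)(m-r)>r(n-r)-j(m-r)\ge(r-j)(n-r).$$
So the measurement matrices that admit such a solution lie in the smooth image of a manifold of smaller dimension, which is a null set.

*6) From the range to the covariance.* Suppose $\hat P=VV^\intercal$ has error at most $\epsilon/4$. Then $\|\Sigma-\hat P\Sigma\hat P\|_F\le\epsilon/2$. On one more block, set
$$\hat\Sigma=\frac1{Nm(m+1)}\sum_t\hat P\left(M_t^\intercal y_ty_t^\intercal M_t-\|y_t\|^2I\right)\hat P.$$
Given the states, its mean is $\hat PS\hat P$. The representation in step 3 gives $\mathbb E\|V^\intercal M_t^\intercal y_t\|^4\le C(m^4+m^2r^2)r^2$, and $\mathbb E\|y_t\|^4\le Cm^2r^2$. With (18),
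$$\mathbb E\|\hat\Sigma-\hat P\Sigma\hat P\|_F^2\le Cr^2(1+r^2/m^2)/N.$$
Taking $N=Cr^2(1+r^2/m^2)/\epsilon^2$ makes this error at most $\epsilon/2$ with probability $0.98$. This $N$ is at most $Cr^2/\epsilon^2$ for $r\le2m$, and at most $C\,\mathsf N(\epsilon)$ otherwise. The total failure probability is below $0.1$. ∎

Any other fixed success probability below one changes only the constants in this proof.

### B. Comparison with Subsampling

Suppose instead that $m$ uniformly chosen coordinates are observed at each time, with $r\ge2$ and (2) in force. Then
$$T_\Sigma(\epsilon)=\Theta\!\left(\frac{n^2r^2}{m^2\epsilon^2}\right).$$
This is essentially contained in [5] and in the construction of [1], and we include the short argument for comparison.

For the upper bound, divide each observed product $x_{ti}x_{tj}$ by its observation probability, which is at least $m^2/(2n^2)$. The time average estimates $S$ with mean squared error at most $6n^2r^2/(m^2T)$, and (18) handles $S-\Sigma$. For the lower bound, use (16). Each entry of $O$ appears in the observed covariance with probability at most $m^2/n^2$, so the KL divergence per sample is at most $9\epsilon^2m^2/n^2$. Lemma 2 completes the argument.

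The two measurement schemes of [1] are therefore not equivalent. For $r\le m+1$ and small enough $\epsilon$, their sample complexities differ by a factor of order $n^2/m^2$.

## V. Conclusion

For well-conditioned rank-$r$ covariances of stable Gaussian VAR processes, we obtained matching bounds on the sample complexity under noiseless compressive measurements, throughout the range (2). The small singular values of an $m\times r$ Gaussian matrix govern both bounds. They produce exact recovery of the range for $r<m$, error of order $1/T$ for $r=m$, and a logarithmic gain over the parametric rate for $r=m+1$. We have not optimized the dependence on $\kappa$ and $\sigma$, and we have not treated $m=1$, measurement noise or approximate low rank.
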